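# Rational Neural Networks have Economies of Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a rational network can approximate many copies of a smooth activation more cheaply than by treating each copy separately. For an error target $\varepsilon$ and a layer of $k\ge\log(1/\varepsilon)$ activations, we prove that the minimum number of rational units is $\Theta(k\log\log(1/\varepsilon))$. This holds for GELU in both its exact and tanh forms, SiLU, Mish, Softplus, Sigmoid, LogSigmoid, Tanh and the ELU family. The upper bound applies to every analytic activation, including some for which a single copy needs $\Omega(\sqrt{\log(1/\varepsilon)})$ units. The lower bound holds for every $k$, allows unrestricted weights, and survives when only the sum of the outputs is required. We also show that work can be shared across depth, even in a network of width one.

## 1. Introduction

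Activation functions are usually compared one unit at a time. One builds a small network that imitates a scalar activation, substitutes it for every unit of a larger network, and propagates the errors. Boullé, Nakatsukasa and Townsend (2020) convert ReLU networks into rational networks in this way. Tang and Townsend (2026) do the same for smooth activations, and obtain size $\mathcal O(kM\log^3\log(1/\varepsilon))$ for a GELU network of width $k$ and fixed depth $M$.

Their construction depends on the formula for the activation. It uses the arithmetic-geometric mean to reach $\log$ and $\tanh$, so it covers the tanh form of GELU,
$$G(x)=\tfrac x2\bigl(1+\tanh(\alpha(x+\beta x^3))\bigr),\qquad \alpha=\sqrt{2/\pi},\quad\beta=0.044715.$$
It does not cover the exact GELU $x\Phi(x)$, where $\Phi$ is the Gaussian distribution function. Their lower bound $\Omega(\log\log(1/\varepsilon))$ concerns one unit and does not grow with $k$.

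A network, however, applies the same function many times. This suggests a different question: **what does an activation cost when its copies may share work?**

We determine this cost up to a constant factor for layers of width at least $\log(1/\varepsilon)$, which is about $37$ at double precision. It is $\Theta(\log\log(1/\varepsilon))$ units per activation for all the standard smooth activations. Whether the activation has an elementary formula turns out not to matter.

The upper bound for one layer follows from fast multipoint evaluation. The lower bound takes more work, since sharing means that lower bounds for single copies cannot be added. We construct an algebraic curve of degree $\mathcal O(m)$ that crosses the graph of the activation about $m^2/2$ times, in a way that small errors cannot undo. A product of $k$ such curves meets any approximant in too many points for a small network.

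### Contributions.

- We approximate $k$ copies of any analytic activation with $\mathcal O(k\log\log(1/\varepsilon)+\log(1/\varepsilon))$ units. This can be exponentially cheaper per copy than separate replacement.
- We prove a lower bound of $\Omega(k\log\log(1/\varepsilon))$, uniformly in $k$, for every activation with an exponential tail.
- We lift the upper bound to full networks. For wide networks, this removes the cube from the bound of Tang and Townsend and covers the exact GELU.
- We share work between units that depend on one another, which gives bounds for networks of any shape.

## 2. Related Work

Telgarsky (2017), Boullé et al. (2020) and Tang and Townsend (2026) all replace activations separately. Kratsios et al. (2026) likewise compile circuits into networks gate by gate. For one argument and $n$ digits, the exponential can be evaluated with $\mathcal O(\log^3 n)$ rational operations (Borwein and Borwein, 1988), and Ahrendt (1999) improved this to $\mathcal O(\log^2 n)$. Separate replacement therefore costs $\mathcal O(k\log^2\log(1/\varepsilon))$ for a layer of $G$, and this is the best earlier bound that we know. For the error function, the best single-argument bounds that we know are of order $\sqrt n$ up to logarithmic factors (Paterson and Stockmeyer, 1973; Borwein, 1987).

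Savings from computing many copies of a function go back to Uhlig (1974) for Boolean circuits. Fast multipoint evaluation is due to Strassen (1973) and Borodin and Moenck (1974), and we use its transposed form (Bostan, Lecerf and Schost, 2003). Newton's method across layers has been used to parallelize sequential models (Danieli et al., 2023; Lim et al., 2024). We use it to reduce size.

Our lower bound builds on the degree method of Strassen (1973) and Baur and Strassen (1983), which concerns exact computation. Cucker and Grigoriev (1999) treat approximate computation of piecewise polynomial functions. Auxiliary curves through many points of an arc are familiar from Bombieri and Pila (1989). Lemma B.1 is a transcendence measure of the kind that Coman and Poletsky (2007) proved, in much sharper form, for entire functions. We know of no earlier lower bound of order $k\log\log(1/\varepsilon)$ for $k$ copies of a transcendental function.

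## 3. Rational Neural Networks and Their Targets

A *rational network* is a sequence of units. Each unit applies a rational function of degree at most $r$ to an affine combination of the inputs and earlier units. The outputs are affine combinations of the same kind. The degree $r\ge2$ is fixed, the weights are arbitrary reals, and no denominator may vanish on the input cube. As in Yarotsky (2017), connections may skip layers. Strictly layered networks are treated in Section 4.4.

The *size* is the number of units. For the constant-width blocks of Tang and Townsend, it agrees with the parameter count up to a constant factor. A product costs two squaring units, since $4ab=(a+b)^2-(a-b)^2$.

Our basic target is the layer
$$\sigma^{\oplus k}(x)=(\sigma(x_1),\dots,\sigma(x_k)),\qquad x\in[-1,1]^k.$$

More generally, a *$\sigma$-network* with $N$ units and input $x\in[-1,1]^d$ is given by
$$z=c(x)+wh,\qquad h=\sigma(z).\tag{1}$$
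Here $c$ is affine, $w$ is a strictly lower triangular $N\times N$ matrix, and the outputs are affine in $(x,h)$. The *depth* $M$ is the number of units on the longest chain of nonzero entries of $w$.

For $W\ge1$, the network is *$W$-bounded* if $\|z\|_\infty\le W$ on the cube and the weights on $h$ in each unit and each output have $\ell^1$ norm at most $W$. Its *condition number* is
$$S=\sup_x\bigl\|(I-\operatorname{diag}(\sigma'(z))\,w)^{-1}\bigr\|_\infty .$$
This measures how errors made at the units are amplified. The Neumann series gives $\log S=\mathcal O(M)$. The GELU networks in Appendix C of Tang and Townsend are $1$-bounded, with $S\le\sum_{j<M}1.083^j$.

## 4. Our Theoretical Results

Errors are measured in the maximum norm over the cube and over the outputs. For $0<\varepsilon<1$, we write
$$n=3+\log(S/\varepsilon),$$
where $S=1$ for a single layer. Thus $\log n$ plays the role of $\log\log(1/\varepsilon)$. Implied constants depend only on $\sigma$, $r$ and $W$.

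### 4.1. Approximation of Smooth Layers by Rational Networks

**Theorem 4.1 (Rational approximation of a layer).** *Let $\sigma$ be real analytic near $[-1,1]$. For all $k\ge1$ and $0<\varepsilon<1$, a network of*
$$\mathcal O(k\log n+n)$$
*squaring units approximates $\sigma^{\oplus k}$ to within $\varepsilon$.*

Separate replacement cannot give this result, however well the scalar block is designed.

**Proposition 4.2 (One copy can be expensive).** *There is a real analytic $\sigma:\mathbb R\to\mathbb R$ such that, for all small $\varepsilon$, every rational network approximating $\sigma$ on $[-1,1]$ to within $\varepsilon$ has size $\Omega(\sqrt n)$.*

Both proofs are in Appendix A.

### 4.2. Limits of Sharing

The lower bound uses a feature common to the standard activations: they approach a straight line exponentially fast.

**Definition 4.3.** A function $g$ that is real analytic on $(-\infty,0)$ has an *exponential tail* if there is an affine function $\ell$ with the following property. The function $u(z)=g(-z)-\ell(-z)$ extends holomorphically to a region $\{|z|>z_0,\ |\arg z|<\theta\}$, and
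$$u(z)=(a+o(1))\,z^be^{-p(z)}$$
uniformly as $z\to\infty$ in that region. Here $a\ne0$, $b$ is real, and $p$ is a nonconstant real polynomial with positive leading coefficient.

| Activation | $\ell(x)$ | Leading term of $u(z)$ |
|---|---|---|
| Exact GELU | $0$ | $-(2\pi)^{-1/2}e^{-z^2/2}$ |
| $G$ | $0$ | $-ze^{-2\alpha(z+\beta z^3)}$ |
| SiLU, Mish | $0$ | $-ze^{-z}$ |
| Sigmoid, Softplus, $\exp$ | $0$ | $e^{-z}$ |
| LogSigmoid | $x$ | $-e^{-z}$ |
| Tanh | $-1$ | $2e^{-2z}$ |
| ELU, SELU, CELU, equal to $a(e^{\gamma x}-1)$ for $x<0$ | $-a$ | $ae^{-\gamma z}$ |

**Theorem 4.4 (Lower bound for a layer).** *Let $\sigma:\mathbb R\to\mathbb R$ have an exponential tail. There are $c,\varepsilon_0>0$ such that the following holds for all $k\ge1$ and $0<\varepsilon<\varepsilon_0$. Every rational network that approximates either $\sigma^{\oplus k}$ or the scalar function $\sum_{i=1}^k\sigma(x_i)$ to within $\varepsilon$ has size at least*
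$$c\,k\log\log(1/\varepsilon).$$
*This remains true if the network may also use absolute-value units and square-root units with positive arguments.*

The last sentence covers ReLU, layer normalization, and the pole-free activations $P/(1+|Q|)$ used to train rational networks. The proof is in Appendix B.

**Corollary 4.5 (The cost of a layer).** *For each activation in the table, all small $\varepsilon$ and all $k\ge\log(1/\varepsilon)$, the minimum size of a rational network approximating $\sigma^{\oplus k}$ to within $\varepsilon$ is*
$$\Theta\bigl(k\log\log(1/\varepsilon)\bigr).$$

*Proof.* Only the upper bound for the ELU family remains. These functions have the form $\lambda x_++a(e^{\gamma(x-x_+)}-1)$, where $x_+=\max(x,0)$. By Lemma 1 of Boullé et al. (2020), $x_+$ can be approximated on $[-1,1]$ to within any fixed multiple of $\varepsilon$ with $\mathcal O(\log n)$ rational units. Do this in each coordinate, and apply Theorem 4.1 to the exponentials on a rescaled interval. ∎

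### 4.3. Lifting Layer Results to Full Networks

In a narrow network, few arguments of $\sigma$ are available at the same time. Sharing is still possible, because Newton's method can correct approximate values of many dependent units together.

**Theorem 4.6 (Network-level approximation).** *Let $\sigma$ be real analytic on $\mathbb R$. Let $f$ be a $W$-bounded $\sigma$-network with $N$ units, depth $M$ and condition number $S$. Then $f$ can be approximated to within $\varepsilon$ by rational networks of each of the following sizes.*

1. *$\mathcal O(N\log n+Mn)$.*
2. *$\mathcal O((N+n)\log^2n)$.*
3. *$\mathcal O\bigl(N\log n\log\log n+N\log^2(3+\log S)+n\bigr)$, provided that $\sigma(z)=\rho(z,e^{p(z)})$ for a real polynomial $p$ and a real rational function $\rho$ whose denominator has no zero on the real curve $(z,e^{p(z)})$.*

For $M$ layers of width $k\ge n$, the first bound is $\mathcal O(kM\log n)$.

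The second bound is $\mathcal O(N\log^2n)$ as soon as $N\ge\log(1/\varepsilon)$, whatever the shape of the network. In particular, it applies to a chain of exact GELU units.

The third bound covers $G$, SiLU, Mish, Sigmoid and Tanh. If $N\ge n$ and $S\le n^{\mathcal O(1)}$, its cost per unit is within a factor $\log\log n$ of the optimal cost for a wide layer.

The proof is in Appendix C.

### 4.4. Extensions to Gated Activations, Softmax and Layered Architectures

A gated layer $(x,y)\mapsto(\sigma(x_i)y_i)_i$ costs $2k$ more units than $\sigma^{\oplus k}$, and it reduces to $\sigma^{\oplus k}$ when every $y_i=1$. Corollary 4.5 therefore holds for gated layers.

Softmax on $[-1,1]^k$ needs a layer of exponentials, one reciprocal and $k$ products. Conversely, set $x_k=0$ and divide the other outputs by the last. Since every Softmax output is at least $e^{-2}/k$, this recovers each $e^{x_i}$ to within $\mathcal O(k\varepsilon)$ when $k\varepsilon$ is small. Softmax thus costs $\Theta(k\log n)$ for small $\varepsilon$ and $n\le k\le\varepsilon^{-1/2}$.

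Without skip connections, a layer of width $k\ge n$ can be approximated with $\mathcal O(k\log n\,(\log\log n)^2)$ units. A bounded network with one such hidden layer and a scalar output needs only width $\mathcal O(k)$ and depth $\mathcal O(\log n)$. Appendix A.2 proves both claims. Theorem 4.4, applied at tolerance $k\varepsilon$, shows that the latter size is optimal for $k^{-1}\sum_i\sigma(x_i)$ when $k\le\varepsilon^{-1/2}$.

### 4.5. Implications

Theorem 4.1 uses only squaring, while Theorem 4.4 allows division, absolute values and square roots. For wide layers of the standard analytic activations, these extra operations therefore save at most a constant factor. The exact GELU and its tanh form also have the same cost up to a constant factor, although the known bounds for one copy of each are exponentially far apart.

## 5. Limitations and Future Work

Our results concern representation in exact real arithmetic. We make no claims about numerical stability or training, and we report no experiments.

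The sharp result counts units. If every nonzero weight is counted, the lower bound still holds. The construction, implemented with fast Fourier transforms and identity units, then gives $\mathcal O(k\log^2n)$ for $k\ge n$.

We do not determine the cost of a single GELU. We also do not prove that the factor $M$ in $\mathcal O(kM\log n)$ is necessary for layered targets. Finally, Theorem 4.4 does not apply to piecewise algebraic targets such as ReLU.

## A. Rational Neural Network Approximation of a Layer

### A.1. The construction

The following lemma is classical. We include a proof to show that it needs no division and allows coinciding inputs.

**Lemma A.1 (Multipoint evaluation).** *Let $P=\sum_{j<q}P_jX^j$ be a fixed real polynomial, with $q\ge2$. A network of $\mathcal O(k\log q+q)$ squaring units computes $P(x_1),\dots,P(x_k)$ exactly for all $x\in\mathbb R^k$.*

*Proof.* By splitting the inputs into $\lceil k/q\rceil$ groups, we may assume $k\le q$. Two polynomials of degree at most $a$ can be multiplied with $2a+1$ products, because evaluation and interpolation at fixed points are linear maps.

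Arrange the indices in a balanced binary tree. For each node $A$, viewed as a set of indices, compute
$$Q_A(X)=\prod_{i\in A}(1-x_iX).$$
Each level costs $\mathcal O(k)$ products. At the root, compute $1/Q \bmod X^q$ by the iteration $V\leftarrow V(2-QV)$, starting from $V=1$ and doubling the truncation order at each step. This costs $\mathcal O(q)$ products.

Define a linear functional on power series by $\mathcal F(\sum_j u_jX^j)=\sum_{j<q}P_ju_j$, and put
$$v_A(l)=\mathcal F(X^l/Q_A),\qquad 0\le l<|A|.$$
At the root, these numbers are linear in coefficients that we have already computed. If $A$ has children $A'$ and $A''$, then $1/Q_{A'}=Q_{A''}/Q_A$, so
$$v_{A'}(l)=\sum_{a=0}^{|A''|}\bigl([X^a]Q_{A''}\bigr)\,v_A(l+a).$$
All indices satisfy $l+a<|A|$. This is a convolution, so it costs $\mathcal O(|A|)$ products. Descending the whole tree therefore costs $\mathcal O(k\log q)$. At a leaf, $v_{\{i\}}(0)=\mathcal F(1/(1-x_iX))=P(x_i)$. ∎

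*Proof of Theorem 4.1.* The Chebyshev series of an analytic function converges geometrically. A polynomial of degree $\mathcal O(n)$ therefore approximates $\sigma$ to within $\varepsilon$. Apply Lemma A.1 to it. ∎

### A.2. Removing skip connections

Let $k\ge n$. Each tree level is one squaring layer of width $\mathcal O(k)$, and the inversions take $\mathcal O(\log n)$ such layers. Carrying a value through a layer costs two units.

The descent needs the $L=\mathcal O(\log n)$ levels of the $Q_A$ in reverse order. Following Bennett (1989), compute and keep the middle level, reverse the upper half recursively, and then reverse the lower half. This keeps $\mathcal O(\log L)$ levels at a time and takes $\mathcal O(L\log L)$ layers. The size is $\mathcal O(kL\log^2L)$.

For a scalar output $\sum_ic_iP(x_i)$, no descent is needed. Add the fractions $c_i/(1-x_iX)$ up each tree, expand the result modulo $X^q$, and apply $\mathcal F$. This takes width $\mathcal O(k)$ and depth $\mathcal O(\log n)$.

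### A.3. The cost of one copy

*Proof of Proposition 4.2.* Take independent $\xi_j$, uniform on $[-1,1]$, and set
$$\sigma_\xi(x)=\sum_{j\ge1}\xi_j2^{-j}\cos(\pi jx).$$
This function is real analytic, with $|\sigma_\xi|\le1$ and $|\sigma_\xi'|\le2\pi$. Let $\varepsilon=2^{-q}$ and $s=\lfloor c\sqrt q\rfloor$, where $c\le1$.

All networks of size at most $s$ belong to one architecture with $t=\mathcal O(s^2)$ parameters. Clear denominators one unit at a time. The output at a fixed $x$ becomes $U_x/V_x$, where $U_x$ and $V_x$ are polynomials of degree $2^{\mathcal O(s)}$ in the parameters, and $V_x\ne0$ whenever the network is defined at $x$.

Record the signs of $V_x(U_x-yV_x)$ for all $x,y\in\varepsilon\mathbb Z\cap[-1,1]$. Warren's (1968) theorem, in the form given by Goldberg and Jerrum (1995), says that $a\ge t$ polynomials of degree at most $b$ in $t$ variables have at most $(8eab/t)^t$ sign patterns, zeros included. There are therefore $2^{\mathcal O(c^2q^2)}$ patterns.

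Suppose $\sigma_\xi$ and $\sigma_{\xi'}$ have $\varepsilon$-approximants with the same pattern. They then differ by $\mathcal O(\varepsilon)$ on the grid, and hence on $[-1,1]$. Taking Fourier coefficients gives $|\xi_j-\xi_j'|\le C2^{j-q}$. Each pattern thus accounts for probability at most
$$\prod_{j\le q/2}C2^{j-q}\le2^{-q^2/5}$$
when $q$ is large. For small $c$, the total probabilities are summable in $q$. By the Borel–Cantelli lemma, almost every $\sigma_\xi$ needs more than $c\sqrt q$ units for all large $q$. Monotonicity in $\varepsilon$ completes the proof. ∎

## B. Fundamental Limits of Rational Approximation for a Layer

This appendix proves Theorem 4.4 in four steps. We first show that no polynomial is extremely small along the graph of a function with an exponential tail. We use this to build a curve with many stable crossings. We then transfer the crossings to the approximating network and count them.

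For the vector target we take $g=\sigma$, and for the scalar target we take $g=\sigma'$. In both cases $g$ has an exponential tail. Indeed, if $u=v(z)z^be^{-p(z)}$ with $v\to a$, then Cauchy's estimate gives $v'\to0$ in a smaller sector. Hence $u'=-(a+o(1))p'(z)z^be^{-p(z)}$.

Let $I=[-3/4,-1/2]$, and let $\|P\|$ be the largest absolute value of a coefficient of $P$.

### Step 1: Polynomials along the graph

**Lemma B.1 (Transcendence measure).** *If $g$ has an exponential tail, there is $A\ge2$ such that, for all large $m$ and all real polynomials $P(x,y)$ of total degree at most $m$,*
$$\|P\|\le e^{m^A}\max_{x\in I}|P(x,g(x))|.$$

*Proof.* The affine change of variables $(x,y)\mapsto(-x,y-\ell(x))$ alters the norm by a factor $e^{\mathcal O(m)}$. It therefore suffices to bound from below, on $[1/2,3/4]$, the maximum modulus of
$$F(z)=\sum_{j=0}^mq_j(z)u(z)^j,\qquad \deg q_j\le m,\quad\max_j\|q_j\|=1.$$

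We first find a point in the tail where one term dominates. The function
$$U(T)=\max_j\bigl(\log\|q_j\|-jT\bigr)$$
is convex and piecewise linear, with at most $m$ breakpoints. Hence there are $T\in[m^3,2m^3]$ and an index $j_*$ that attains the maximum throughout $[T-m^2/4,T+m^2/4]$. Distinct slopes differ by at least one, so
$$\log\|q_j\|-jT\le U(T)-m^2/4\qquad(j\ne j_*).\tag{2}$$
Also $U(T)\ge-mT\ge-2m^4$.

By the tail asymptotics and continuity, there is a large real $y_0=\mathcal O(m^3)$ with $|u(y_0)|=e^{-T}$. On the interval $Y=[y_0,\,y_0+y_0^{-\deg p}]$ we have
$$\log|u|=-T+\mathcal O(1),\qquad |q_j|\le\|q_j\|\,e^{\mathcal O(m\log m)}.$$
Lagrange interpolation at $m+1$ equally spaced points of $Y$ shows that some $y\in Y$ satisfies $|q_{j_*}(y)|\ge\|q_{j_*}\|e^{-\mathcal O(m\log m)}$. By (2), term $j_*$ at this point is more than twice the sum of the moduli of the others, once $m$ is large. Thus $|F(y)|\ge e^{-3m^4}$.

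We now carry this estimate back to $[1/2,3/4]$. For small $\theta'>0$, the function $u$ is holomorphic and bounded on the sector $\Sigma=\{|\arg(z-1/4)|<\theta'\}$. This follows from the asymptotics on the far part of the sector and from real analyticity on the near part. For a large constant $C$, the function
$$\widetilde F(z)=F(z)\,(C(1+z))^{-m}$$
then satisfies $|\widetilde F|\le1$ on $\Sigma$, and $|\widetilde F(y)|\ge e^{-4m^4}$.

Let $\omega$ be the harmonic measure of $[1/2,3/4]$ in $\Sigma\setminus[1/2,3/4]$. Around each real $t\ge2$, this domain contains a disc of radius proportional to $t$. Harnack's inequality gives $|\omega'(t)|\le C'\omega(t)/t$, and so $\omega(y)\ge m^{-\mathcal O(1)}$. The two-constants theorem now yields
$$\max_{[1/2,3/4]}|F|\ \ge\ \max_{[1/2,3/4]}|\widetilde F|\ \ge\ |\widetilde F(y)|^{1/\omega(y)}\ \ge\ \exp(-m^{\mathcal O(1)}).\qquad∎$$

### Step 2: A curve with many stable crossings

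**Lemma B.2 (Crossing curve).** *Let $m$ be large, $D=\binom{m+2}2$ and $\delta=e^{-6m^A}$. There are a real polynomial $H(x,y)$ of degree at most $2m+1$, disjoint intervals $I_j=[t_j-\delta,t_j+\delta]\subset(-1,0)$ for $1\le j\le D$, and smooth functions $\psi_j$ on $I_j$, such that*
$$H(x,\psi_j(x))=0,\qquad H_y(x,\psi_j(x))\ne0,\qquad \psi_j(t_j)=g(t_j),\qquad g'-\psi_j'\ge\tfrac12 .$$

*Proof.* By Lemma B.1, the $D$ functions $x^ag(x)^b$ with $a+b\le m$ are linearly independent on $I$. Choose $t_1,\dots,t_D\in I$ to maximize the absolute value of their evaluation determinant. Cramer's rule gives polynomials $L_j$ of degree at most $m$ such that $L_j(x,g(x))$ equals $1$ at $t_j$, vanishes at the other $t_i$, and has modulus at most $1$ on $I$. Lemma B.1 gives $\|L_j\|\le e^{m^A}$.

Define
$$H(x,y)=\sum_{j=1}^DL_j(x,y)^2\,\bigl(y-g(t_j)-(g'(t_j)-1)(x-t_j)\bigr),$$
and put $E(x,v)=H(x,g(x)+v)$. At each point $(t_j,0)$ we have $E=0$ and $E_x=E_v=1$.

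Let $K=e^{3m^A}$, so that $\delta=K^{-2}$. For large $m$, the number $K$ bounds the derivative of $L_j(x,g(x))$ on $I$. Hence $|t_i-t_j|\ge1/K$ for $i\ne j$, and the intervals are disjoint.

The number $K$ also bounds the second derivatives of $E$ on $[-7/8,-1/4]\times[-1,1]$. On $I_j\times[-2\delta,2\delta]$, both $E_x$ and $E_v$ are therefore within $3/K$ of $1$. It follows that $E(x,-2\delta)<0<E(x,2\delta)$ for $x\in I_j$, and that $E(x,\cdot)$ has a unique zero $v_j(x)$ in between. This zero is smooth in $x$, with $v_j(t_j)=0$ and $v_j'=-E_x/E_v\le-1/2$. Take $\psi_j=g+v_j$. ∎

### Step 3: Every approximant inherits the crossings

Let $R$ be an approximating network of size $s$. Replace each absolute-value unit $|z|$ by $\sqrt{z^2+\tau}$. By compactness, for small enough $\tau>0$ the network is still defined on the cube and has error at most $2\varepsilon$. It is now smooth.

Take
$$m=\bigl\lfloor(\tfrac1{13}\log(1/\varepsilon))^{1/A}\bigr\rfloor .$$
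For $\varepsilon$ below a threshold independent of $k$, Lemma B.2 applies and $\delta^2\ge\varepsilon^{12/13}>16\varepsilon$. For $\mathbf j\in\{1,\dots,D\}^k$, let
$$X_{\mathbf j}=\prod_{i=1}^kI_{j_i},\qquad\Psi_{\mathbf j}(x)=(\psi_{j_i}(x_i))_{i=1}^k.$$
Put $Z=R$ for the vector target and $Z=\nabla R$ for the scalar target. We claim that, for every sufficiently small $v\in\mathbb R^k$, the equation
$$Z(x)-\Psi_{\mathbf j}(x)=v\tag{3}$$
has a solution in the interior of each of the $D^k$ disjoint boxes $X_{\mathbf j}$.

*Vector target.* The function $R_i(x)-\psi_{j_i}(x_i)$ is at least $\delta/2-2\varepsilon>0$ on the face $x_i=t_{j_i}+\delta$. It is at most $-\delta/2+2\varepsilon<0$ on the opposite face. The Poincaré–Miranda theorem gives the claim.

*Scalar target.* Let $\phi_j(x)=\sigma(t_j)+\int_{t_j}^x\psi_j$. Lemma B.2 gives $\sigma(x)-\phi_j(x)\ge(x-t_j)^2/4$ on $I_j$. Consequently
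$$R(x)-\sum_i\phi_{j_i}(x_i)$$
is at most $2\varepsilon$ at the center of $X_{\mathbf j}$ and at least $\delta^2/4-2\varepsilon>2\varepsilon$ on its boundary. After subtracting a small linear function $v\cdot x$, the minimum is still attained in the interior. Any minimizer solves (3). This argument does not require $\nabla R$ to be close to the gradient of the target.

By Sard's theorem, we may choose a small $v$ that is a regular value of all the maps $Z-\Psi_{\mathbf j}$. Fix this $v$ and one solution of (3) in each box.

### Step 4: Counting the crossings

Introduce a variable $h_l$ for each unit, and let $z_l$ be its affine argument. The unit is described by an equation $F_l(x,h)=0$, where $F_l$ is one of
$$Q_l(z_l)h_l-P_l(z_l),\qquad h_l^2-z_l,\qquad h_l^2-z_l^2-\tau .$$
Each has degree at most $\nu=r+1$. Along the computation, the matrix $\partial F/\partial h$ is triangular and invertible.

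For the scalar target, let $o(x,h)$ be the affine output and put $\mathcal L=o+\sum_l\lambda_lF_l$. Consider the following $2s+k$ equations in $(x,h,\lambda)$:
$$F=0,\qquad\nabla_h\mathcal L=0,\qquad H\bigl(x_i,\ \partial_{x_i}\mathcal L-v_i\bigr)=0\quad(1\le i\le k).\tag{4}$$

The Jacobian of the first two groups with respect to $(h,\lambda)$ is block triangular, with diagonal blocks $\partial F/\partial h$ and its transpose. These equations therefore determine $h$ and $\lambda$ locally as functions of $x$. The chain rule then gives $\nabla_x\mathcal L=\nabla R$. Thus each chosen solution of (3) extends to a solution of (4).

After $h$ and $\lambda$ are eliminated, the Jacobian of the last group at such a solution is
$$\operatorname{diag}\bigl(H_y(x_i,\psi_{j_i}(x_i))\bigr)\,\frac{\partial(Z-\Psi_{\mathbf j})}{\partial x}.$$
This matrix is invertible by Lemma B.2 and the choice of $v$. So (4) has at least $D^k$ nonsingular solutions.

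Bézout's inequality bounds the number of nonsingular solutions of a square polynomial system by the product of the degrees. Hence
$$D^k\le\nu^{2s}\bigl(\nu(2m+1)\bigr)^k.$$

For the vector target, use the system $F=0$, $H(x_i,o_i(x,h)-v_i)=0$. The same argument gives the stronger inequality $D^k\le\nu^s(2m+1)^k$.

Since $D/(2m+1)\ge m/4$, both cases give
$$s\ \ge\ \frac{k\log(m/(4\nu))}{2\log\nu}\ =\ \Omega\bigl(k\log\log(1/\varepsilon)\bigr).$$
This proves Theorem 4.4. ∎

## C. Approximation of Full Networks

This appendix proves Theorem 4.6. Let $J=[-W-2,W+2]$, let $K\ge1$ bound $|\sigma'|$ and $|\sigma''|$ on $J$, and put $\Lambda=8KW^2$. All norms are maximum norms. Hats and tildes on $z$ denote the pre-activations obtained from the corresponding $h$, so that $\hat z=c+w\hat h$. The *residual* of $\hat h$ is $\|\hat h-\sigma(\hat z)\|$.

### Step 1: Stability and Newton correction

**Lemma C.1.** *Fix an offset vector $c$ for which the solution of (1) has $\|z\|\le W+1$. Suppose $S$ bounds the norm of $(I-\operatorname{diag}(\sigma'(z))w)^{-1}$.*

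*(a) If $\hat h$ has residual at most $\zeta\le1/(\Lambda S^2)$, then $\|\hat h-h\|\le2S\zeta$. The same holds for any initial segment of the units.*

*(b) If $\|\hat h-h\|\le\eta\le1/W$, then $\hat h$ has residual at most $\Lambda\eta/4$.*

*(c) Suppose $\|\tilde h-h\|\le\eta\le1/(\Lambda S)$, and let $a$ and $b$ be within $\eta^2$ of $\sigma(\tilde z)$ and $\sigma'(\tilde z)$. Then one product per unit suffices to compute $h^+$ with $\|h^+-h\|\le\Lambda S\eta^2$.*

*Proof.* (a) Suppose the bound holds for the units before $j$. For $i\le j$ we then have $|\hat z_i-z_i|\le2WS\zeta\le1$. The Taylor remainder of $\sigma(\hat z_i)$ about $z_i$ is at most $2KW^2S^2\zeta^2\le\zeta$. Hence the first $j$ entries of $(I-\operatorname{diag}(\sigma'(z))w)(\hat h-h)$ have modulus at most $2\zeta$. The inverse matrix is lower triangular, so $|\hat h_j-h_j|\le2S\zeta$.

(b) The residual is at most $(1+KW)\eta$.

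(c) For $j=1,2,\dots$ in order, compute
$$z_j^+=c_j+\sum_{i<j}w_{ji}h_i^+,\qquad h_j^+=a_j+b_j(z_j^+-\tilde z_j).$$
The error $\Delta=h^+-h$ satisfies $\Delta=y+\operatorname{diag}(b)w\Delta$, where $y_j=a_j+b_j(z_j-\tilde z_j)-\sigma(z_j)$. Taylor's theorem gives $\|y\|\le3\Lambda\eta^2/8$. Also $W\|b-\sigma'(z)\|\le\Lambda\eta/4$. Therefore
$$\|\Delta\|\le S\bigl(\tfrac38\Lambda\eta^2+\tfrac14\Lambda\eta\|\Delta\|\bigr),$$
and $\Lambda S\eta\le1$ gives the claim. ∎

### Step 2: Sharing within layers

Order the units by depth. At each depth, apply Theorem 4.1 on the interval $J$ with tolerance $\zeta=\varepsilon/(\Lambda S^2)$. By Lemma C.1(a) and induction on the depth, all computed pre-activations lie in $J$. The output error is at most $2WS\zeta\le\varepsilon$.

A depth with $k$ units costs $\mathcal O(k\log n+n)$. Summing over the $M$ depths proves part 1.

### Step 3: Sharing across layers

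A *block* is a system (1) whose offsets $c$ are treated as inputs. Any run of consecutive units of $f$ forms a block. For a block of $B$ units, the Neumann series allows $S=\Lambda^{B-1}$ in Lemma C.1.

**Lemma C.2 (Block evaluation).** *Let $B$ be a power of two. For every block of $B$ units, a network of $\mathcal O(B(1+\log B)^2)$ squaring units computes $h$ to within $\Lambda^{-8B}$ at every offset for which $\|z\|\le W+1/B$.*

*Proof.* For $B=1$, use a polynomial of fixed degree.

For $B\ge2$, evaluate the first half recursively, with error at most $\Lambda^{-4B}$. Consider these computed values, followed by the exact values of the second half at the resulting offsets. By Lemma C.1(b), this vector has residual at most $\Lambda^{1-4B}/4$. By Lemma C.1(a), it is within $\Lambda^{-3B}/2$ of $h$.

The perturbed second half therefore has pre-activations of modulus at most $W+2/B$, so the induction hypothesis applies to it. Evaluating it recursively gives a vector within $\Lambda^{-3B}$ of $h$.

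Now apply Lemma C.1(c) twice. Since $\Lambda S=\Lambda^B$, the error falls to $\Lambda^{-5B}$ and then to $\Lambda^{-9B}$. In each correction, all $B$ arguments $\tilde z_j$ are available at once. Polynomials of degree $\mathcal O(B)$ approximate $\sigma$ and $\sigma'$ on $J$ to within $\Lambda^{-10B}$, so Lemma A.1 supplies $a$ and $b$ with $\mathcal O(B\log B)$ units.

The size satisfies $T(B)\le2T(B/2)+\mathcal O(B\log B)$, which gives the stated bound. ∎

To prove part 2, let $B$ be the least power of two with $B\ge n$. Then $\Lambda^{-B}\le\varepsilon/S$, where $S$ is again the condition number of $f$. Split $f$ into $\lceil N/B\rceil$ consecutive blocks, pad the last with disconnected units, and evaluate the blocks in order by Lemma C.2.

Each computed block has residual at most $\zeta=\Lambda^{1-8B}/4$. Apply Lemma C.1(a) to the blocks already computed, followed by the exact values of the next block at its computed offsets. The pre-activations of that block differ from their true values by at most $2WS\zeta\le1/B$, so Lemma C.2 applies to it as well.

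The final output error is at most $2WS\zeta\le\varepsilon$, and the size is $\mathcal O((N+n)\log^2n)$.

### Step 4: Reusing exponentials

Suppose now that $\sigma(z)=\rho(z,e^{p(z)})$. Then $\sigma$ and $\sigma'$ are both given by rational functions of $(z,e^{p(z)})$ that are Lipschitz near the compact curve over $J$. We save work by updating the exponentials between Newton corrections.

Let $\kappa=C_0S$, where $C_0\ge\Lambda$ is a large constant. For integers $0\le i<j$, put
$$\eta_i=\kappa^{-1-2^i},\qquad \tau_{ij}=2^{i-j}\eta_j^2.$$
We define a procedure $\mathrm{Refine}(i,j)$ that returns $h$ to within $\eta_j$. Its inputs are a vector $\tilde h$ within $\eta_i$ of $h$ and a positive vector $E$ with $\|\log E-p(\tilde z)\|\le\tau_{ij}$.

If $j=i+1$, then $\tau_{ij}\le\eta_i^2/\kappa^2$. For large $C_0$, we obtain $\sigma(\tilde z)$ and $\sigma'(\tilde z)$ to within $\eta_i^2$ from $(\tilde z,E)$, using $\mathcal O(N)$ units. Lemma C.1(c) gives error at most $\kappa\eta_i^2=\eta_{i+1}$.

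If $j>i+1$, let $l=\lfloor(i+j)/2\rfloor$ and proceed as follows.

1. Since $\tau_{ij}\le\tau_{il}$, we may call $\mathrm{Refine}(i,l)$. Let $\hat h$ be its output.
2. Compute $y=p(\hat z)-p(\tilde z)$. For large $C_0$, we have $\|y\|\le2W\eta_i\max_J|p'|\le\kappa^{-2^i}$.
3. Let $P$ consist of the first $q=8\cdot2^{j-i}$ terms of the exponential series. Use Lemma A.1 to compute $\hat E=E\,P(y)$ entrywise.
4. Call $\mathrm{Refine}(l,j)$ on $(\hat h,\hat E)$.

The last call is valid because
$$\|\log P(y)-y\|\le\|y\|^q\le\kappa^{-8\cdot2^j}\le\tau_{ij},$$
and therefore $\|\log\hat E-p(\hat z)\|\le2\tau_{ij}\le\tau_{lj}$.

With $t=j-i$, the size satisfies
$$T(t)\le T(\lfloor t/2\rfloor)+T(\lceil t/2\rceil)+\mathcal O(Nt+2^t),\qquad T(1)=\mathcal O(N).$$
Hence $T(t)=\mathcal O(Nt\log(2t)+2^t)$.

Finally, take the least $j\ge1$ with $\kappa^{-2^j}\le\varepsilon$, so that $2^j\log\kappa=\mathcal O(n)$. We obtain the initial $\tilde h$ from part 2, with the hidden units as outputs and tolerance $\eta_0$. Since $\log S=\mathcal O(N)$, this costs $\mathcal O(N\log^2(3+\log S))$ units. We obtain the initial $E$ by applying Theorem 4.1 to $e^{p}$ on $J$. Since $\log(1/\tau_{0j})=\mathcal O(n)$, this costs $\mathcal O(N\log n+n)$ units.

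The call $\mathrm{Refine}(0,j)$ costs $\mathcal O(N\log n\log\log n+n)$ units and gives output error at most $W\eta_j\le\varepsilon$. This proves part 3 and completes the proof of Theorem 4.6. ∎
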